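# On the Optimal Column Normalization for High-SNR Support Recovery With Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Orthogonal matching pursuit (OMP) usually ranks the columns of an $L\times N$ matrix by their correlations with the residual, either raw or divided by the column norm. This paper asks which power $\alpha$ of the norm is the best divisor. The signal has known sparsity $Q$, random support and signs, and uniformly distributed magnitudes with a fixed dynamic range. The minimum signal-to-noise ratio (SNR) per coefficient, $\gamma$, satisfies $\gamma/\log N\to\infty$. For every sufficiently incoherent matrix with nearly unit column norms, we prove that $\alpha=2$ attains the error probability of the optimal decoder up to a factor $1+o(1)$. This covers i.i.d. sub-Gaussian matrices when $\gamma\log N+\gamma Q+Q^2=o(L)$. For Gaussian matrices in this range, both usual rules lose an unbounded factor once $\gamma/\sqrt L\to\infty$, and its logarithm is determined to first order. For the Gaussian ensemble average with fixed $Q$ and small fixed $\gamma/L$, the power $2-\gamma/(2L+\gamma)$ is the only one in $[0,4]$ that attains the optimal error exponent.

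**INDEX TERMS** Column normalization, compressive sensing, error exponent, orthogonal matching pursuit, support recovery.

## I. INTRODUCTION

Compressive sensing seeks a sparse vector from measurements

$$\mathbf y=\Phi\mathbf s+\mathbf n,\tag{1}$$

where $\Phi\in\mathbb R^{L\times N}$, $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $\mathbf s$ has a support $\Lambda$ of size $Q$. The probability of misidentifying $\Lambda$ is minimized by the maximum a posteriori (MAP) decoder, which compares all $\binom NQ$ supports. Orthogonal matching pursuit (OMP) makes only $Q$ greedy choices. When the columns have unequal lengths, these choices depend on a normalization, shown as the power $\alpha$ in Algorithm 1.

**Algorithm 1** OMP With Normalization Power $\alpha$

Input: $\mathbf y,\Phi,Q,\alpha$. Initialization: $S=\emptyset$, $\mathbf r=\mathbf y$.

1. Add to $S$ an index $j\notin S$ maximizing $|\langle\Phi_j,\mathbf r\rangle|/\|\Phi_j\|^\alpha$.
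2. Set $\mathbf r=\Pi_S\mathbf y$, where $\Pi_S$ projects onto the orthogonal complement of the selected columns.
3. Return $S$ if $|S|=Q$. Otherwise go to Step 1.

The customary choices are $\alpha=0$ and $\alpha=1$. Lee, Choi, and Hwang [1] study OMP with a random matrix at high signal-to-noise ratio (SNR). They state the algorithm with $\alpha=0$, but write its error events with $\Phi_j/\|\Phi_j\|^2$, which corresponds to $\alpha=2$. Their column norms are typically within $O(L^{-1/2})$ of one, so the difference appears harmless. We ask whether it is, and which power is best.

Existing analyses fix the selection rule. For Gaussian matrices, sufficient numbers of measurements and bounds on the success probability are given in [2]–[4]. Coherence-based guarantees for unit-norm columns appear in [5]–[7], and unequal norms are treated with $\alpha=1$ in [8]. Upper and lower bounds for optimal support detection are derived in [9]. The closest idea is due to Ndaoud and Tsybakov [10]. Their nearly minimax two-stage selector thresholds residual correlations divided by the squared column norm, using a threshold that depends on the signal and noise levels. These works do not determine the ratio of the OMP and MAP error probabilities.

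In this paper, we study that ratio for random supports and signs and the uniform magnitudes of [1]. Let $s_{min}$ be the smallest possible magnitude and $\gamma=s_{min}^2/\sigma^2$. Assuming $\gamma/\log N\to\infty$, we obtain three results.

- For any sufficiently incoherent matrix with nearly unit column norms, the ratio tends to one when $\alpha=2$ (Theorem 2). This rule uses neither $s_{min}$ nor $\sigma$.
- For the Gaussian ensemble average with $Q(\gamma+Q)$ below a small multiple of $L$, the loss is governed by $(\alpha-\alpha_*)^2\gamma^2/(32L)$, where $\alpha_*=2-\gamma/(2L+\gamma)$ (Theorem 3).
- For a single Gaussian matrix with $\gamma\log N+\gamma Q+Q^2=o(L)$, we find the loss and the SNR above which the ensemble average ceases to describe that matrix (Theorem 4).

*Notation:* $\Phi_j$ is the $j$-th column, $\mathbf G=\Phi^T\Phi$, and $\Delta=\mathbf G-\mathbf I$. Logarithms are natural. For positive sequences, $f\sim g$ means $f/g\to1$, and $o_P(1)$ denotes convergence to zero in probability. A Gaussian matrix has independent $\mathcal N(0,1/L)$ entries.

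## II. SUPPORT RECOVERY ANALYSIS WITH COLUMN NORMALIZATION

We first recall a conventional guarantee. We then analyze a given matrix and specialize to Gaussian matrices.

### A. CONVENTIONAL ANALYSIS

**Theorem 1 (Ben-Haim et al. [5, Th. 4]):** Let the columns have unit norm, and let $\mu=\max_{i\ne j}|G_{ij}|$. If

$$s_{min}(1-(2Q-1)\mu)\ge2\sigma\sqrt{2(1+\beta)\log N}$$

for some $\beta>0$, then OMP fails with probability at most $N^{-\beta}/\sqrt{\pi(1+\beta)\log N}$.

Amiraz et al. [7] weaken this condition and show that theirs is nearly necessary. When $\gamma/\log N\to\infty$, however, neither error bound decays faster than $e^{-\gamma/8-o(\gamma)}$. In the setting of Theorem 2 below, the true probability is $e^{-\gamma/4+o(\gamma)}$, and the normalization acts inside the $o(\gamma)$ term. A much finer estimate is therefore needed.

### B. PROPOSED ANALYSIS FOR A GIVEN MATRIX

The following assumptions hold in the rest of the paper.

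**(A1)** The support is uniform among the $Q$-subsets of $\{1,\dots,N\}$, where $1\le Q<N$. The signs are uniform, and the magnitudes are uniform on $[s_{min},s_{max}]$. These variables, the noise, and the matrix are independent. The ratio $\zeta=s_{min}/s_{max}\in(0,1]$ is fixed. We rescale so that $s_{min}=1$.

**(A2)** Limits are taken along sequences with $N\to\infty$ and $\gamma/\log N\to\infty$. The power $\alpha$ lies in $[0,4]$.

Implied constants may depend on $\zeta$. Let $P_\alpha(\Phi)$ be the probability, given $\Phi$, that Algorithm 1 does not return $\Lambda$. Let $P_*(\Phi)$ be the corresponding probability for the MAP decoder, which knows the entire model. For $a$ uniform on $[1,1/\zeta]$, define

$$p(x)=\tfrac12\,\mathbb E\,\mathrm{erfc}(a\sqrt x/2),\qquad P_{\rm ref}=2Q(N-Q)\,p(\gamma).$$

The Gaussian tail estimate gives, as $x\to\infty$,

$$p(x)\sim\frac{e^{-x/4}}{\sqrt{\pi x}}\times\begin{cases}1,&\zeta=1,\\ 2\zeta/((1-\zeta)x),&\zeta<1.\end{cases}\tag{2}$$

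**Theorem 2:** Assume (A1) and (A2). Let the matrices $\Phi$ and numbers $\lambda>0$ satisfy

$$\max_j\frac1N\sum_{i=1}^Ne^{\Delta_{ij}^2/\lambda^2}\le2,\qquad\lambda^2(\gamma\log N+\gamma Q+Q^2)\to0.\tag{3}$$

Then, uniformly in $\alpha$,

$$P_\alpha(\Phi)\sim P_{\rm ref}Z_\alpha,\qquad P_*(\Phi)\sim P_{\rm ref}Z_2,\tag{4}$$

where

$$Z_\alpha=\frac1{N(N-1)}\sum_{j\ne k}e^{-\gamma(\Delta_{jj}+\Delta_{kk})/8}\cosh\frac{\gamma\Delta_{jk}}4\,\cosh\frac{(\alpha-2)\gamma(\Delta_{jj}-\Delta_{kk})}8.\tag{5}$$

In particular, $P_2(\Phi)/P_*(\Phi)\to1$.

Suppose instead that $\sqrt L\,\Phi$ has independent entries from a fixed sub-Gaussian law with mean zero and variance one, and that

$$\gamma\log N+\gamma Q+Q^2=o(L).\tag{6}$$

Then the same conclusions hold in probability.

The first condition in (3) holds whenever $\lambda\ge\max|\Delta_{ij}|/\sqrt{\log2}$, so it can be checked from the coherence and the column norms.

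*Proof of Theorem 2:* We use three lemmas, proved in Appendices A–C. They require only (A1) and (A2).

Fix a sufficiently small $\eta>0$ depending on $\zeta$. Let $\mathcal G$ be the event that

$$\max_{i,j}|\Delta_{ij}|\le\eta,\qquad\max_{1\le j\le N}\sum_{i\in\Lambda}|\Delta_{ij}|\le\eta.$$

For $j\in\Lambda$, $k\notin\Lambda$, and $\epsilon=\pm1$, put $S=\Lambda\setminus\{j\}$ and

$$\mathbf w=\Pi_S\Big(\frac{\Phi_j}{\|\Phi_j\|^\alpha}-\frac{\epsilon\Phi_k}{\|\Phi_k\|^\alpha}\Big),\quad D_\alpha=\frac{2\langle\mathbf w,\Phi_j\rangle^2}{\|\mathbf w\|^2},\quad D_*=\frac{\|\Phi_j-\epsilon\Phi_k\|^2}2.$$

Sums over $j,k,\epsilon$ run over these $2Q(N-Q)$ triples.

**Lemma 1:** For all large $N$ and every $\Phi$,

$$\Big|P_\alpha(\Phi)-\mathbb E_\Lambda\Big[1_{\mathcal G}\sum_{j,k,\epsilon}p(\gamma D_\alpha)\Big]\Big|\le{\Pr}_\Lambda(\mathcal G^c)+e^{-0.27\gamma}.$$

**Lemma 2:** For all large $N$ and every $\Phi$,

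$$P_*(\Phi)\ge\mathbb E_\Lambda\Big[1_{\mathcal G}\sum_{j,k,\epsilon}p(\gamma D_*)\Big]-e^{-0.27\gamma}.$$

**Lemma 3:** Let $q\in[1-\eta,1]$, $V=\sum_{i\in S}(G_{ij}^2+G_{ik}^2)$, and

$$R_q=\big(G_{jj}-\tfrac{1+q}2\big)^2+\big(G_{kk}-\tfrac{1+q}2\big)^2+\big(\epsilon G_{jk}-\tfrac{1-q}2\big)^2+V.$$

Uniformly on $\mathcal G$ and in $\alpha,q$,

$$\log\frac{p(\gamma D_\alpha)}{p(\gamma)}=-\frac\gamma4\Big[D_*-1+\Big(1-\frac\alpha{1+q}\Big)(G_{jj}-G_{kk})\Big]+O(\gamma R_q+1-q)+o(1).\tag{7}$$

The same holds for $p(\gamma D_*)$ with the term in $G_{jj}-G_{kk}$ omitted.

By (3), $\delta=\max|\Delta_{ij}|$ satisfies $\delta^2\le\lambda^2\log(2N)$. Hence $\gamma\delta^2\to0$.

Maclaurin's inequality states that the mean product of $r$ nonnegative numbers, sampled without replacement from a list, is at most the $r$-th power of the list average. Thus $\mathbb E_\Lambda\exp(\sum_{i\in\Lambda}\Delta_{ij}^2/\lambda^2)\le2^Q$. The Cauchy–Schwarz and Markov inequalities give, for large $N$,

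$${\Pr}_\Lambda(\mathcal G^c)\le N2^Qe^{-\eta^2/(Q\lambda^2)}\le e^{-\gamma}.$$

Fix $j\ne k$ and condition on $\{j\in\Lambda,\ k\notin\Lambda\}$. This event has probability $Q(N-Q)/(N(N-1))\ge1/N$, so the conditional probability of $\mathcal G^c$ tends to zero. The set $S$ is a uniform $(Q-1)$-subset of the other $N-2$ indices. Over these indices, the average of $\exp((\Delta_{ij}^2+\Delta_{ik}^2)/(2\lambda^2))$ is at most $2N/(N-2)\le3$. Hence $\mathbb Ee^{V/(2\lambda^2)}\le3^Q$. For fixed $C>0$, Jensen's inequality now gives

$$\mathbb Ee^{C\gamma V}\le3^{2C\gamma Q\lambda^2}\to1,\qquad\mathbb Ee^{-C\gamma V}\ge1/\mathbb Ee^{C\gamma V}\to1.$$

Since $R_1\le3\delta^2+V$, it follows that $\mathbb E[1_{\mathcal G}e^{\pm C\gamma R_1}]\to1$, uniformly in $j,k$.

By Lemma 3 with $q=1$, the expectation in Lemma 1 equals $(1+o(1))P_{\rm ref}$ times the average, over $j\ne k$ and $\epsilon$, of

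$$\exp\Big(\frac\gamma8\big[(\alpha-3)\Delta_{jj}+(1-\alpha)\Delta_{kk}+2\epsilon\Delta_{jk}\big]\Big).\tag{8}$$

Averaging over $\epsilon$ and pairing $(j,k)$ with $(k,j)$ gives $Z_\alpha$. The expectation in Lemma 2 is likewise $(1+o(1))P_{\rm ref}Z_2$. Both are $e^{-\gamma/4+o(\gamma)}$, so the additive errors are negligible. Together with $P_*\le P_2$, this proves (4).

For the random matrices, we use Bernstein's inequality [11]: an average of $L$ i.i.d. centered sub-exponential variables exceeds $x\in[0,1]$ in modulus with probability at most $2e^{-c'Lx^2}$, where $c'>0$ depends only on their sub-exponential norm. It gives $\max_j\Delta_{jj}^2\le C_1(\log N)/L$ with probability tending to one.

Take $\lambda=C_2/\sqrt L$ with $C_2$ large. Given $\Phi_j$ with $\|\Phi_j\|^2\le2$, the variables $\sqrt L\Delta_{ij}$, $i\ne j$, are independent and uniformly sub-Gaussian. The variables $e^{\Delta_{ij}^2/\lambda^2}$ therefore have fourth moments at most $2$. By the fourth-moment Markov inequality, their average exceeds $3/2$ with probability $O(N^{-2})$. The diagonal term contributes at most $N^{C_1/C_2^2-1}=o(1)$. A union bound over $j$, together with (6), gives (3) with probability tending to one. ∎

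### C. PROPOSED ANALYSIS FOR GAUSSIAN MATRICES

Let $\bar P_\alpha$ and $\bar P_*$ be the means of $P_\alpha(\Phi)$ and $P_*(\Phi)$ over Gaussian matrices. Such means are the object of [1]. They can be dominated by rare matrices, so they need a separate analysis.

**Theorem 3:** Assume (A1) and (A2). There is $c=c(\zeta)>0$ such that the following holds when $Q(\gamma+Q)\le cL$. Put

$$\alpha_*=2-\frac\gamma{2L+\gamma}.$$

Then, uniformly in $\alpha$,

$$\bar P_*=P_{\rm ref}\,e^{\gamma/4}\Big(1+\frac\gamma{2L}\Big)^{-L/2}e^{O(Q\gamma/L)+o(1)},\tag{9}$$

$$\log\frac{\bar P_\alpha}{\bar P_*}=\Big(1+O\Big(\frac\gamma L\Big)\Big)\frac{(\alpha-\alpha_*)^2\gamma^2}{32L}+O\Big(\frac{Q\gamma}L\Big)+o(1).\tag{10}$$

In particular:

1. Suppose also that $Q\gamma=o(L)$. Then $\bar P_{\alpha_*}\sim\bar P_*$. Moreover, $\bar P_2\sim\bar P_*$ if and only if $\gamma=o(L^{3/4})$. For fixed $\alpha\ne2$, $\bar P_\alpha\sim\bar P_*$ if and only if $\gamma=o(L^{1/2})$.
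2. Suppose that $Q$ and $\kappa=\gamma/L<c/Q$ are fixed. Then $\bar P_{\alpha_*}=O(\bar P_*)$, and $-L^{-1}\log\bar P_{\alpha_*}$ tends to the optimal exponent $\frac12\log(1+\kappa/2)$. Every other fixed $\alpha$ loses a factor exponential in $L$.

*Proof of Theorem 3:* By symmetry, fix $\Lambda,j,k$ and $\epsilon=1$.

Given a column of squared norm at most $2$, its inner products with the other columns are independent centered Gaussians of variance at most $2/L$. By a union bound over signs, the sum of at most $Q$ of their moduli exceeds $\eta/2$ with probability at most $2^Qe^{-\eta^2L/(16Q)}$. Bernstein's inequality controls the individual entries of $\Delta$. Thus, for small $c$ and large $N$,

$$\Pr(\mathcal G^c)\le CN^22^Qe^{-c'L/Q}\le e^{-\gamma}.$$

The vectors $\mathbf m=(\Phi_j+\Phi_k)/2$ and $\mathbf h=(\Phi_j-\Phi_k)/2$ are independent with law $\mathcal N(\mathbf 0,\mathbf I/(2L))$. They satisfy

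$$D_*=2\|\mathbf h\|^2,\qquad G_{jj}-G_{kk}=4\langle\mathbf m,\mathbf h\rangle.$$

Set $q=2L/(2L+\gamma)$, so that $\alpha_*=1+q$ and $1-q\le\eta$ for small $c$. Let $\tilde{\mathbb E}$ denote expectation after reweighting by the probability density $q^{-L/2}e^{-\gamma\|\mathbf h\|^2/2}$. This only multiplies the covariance of $\mathbf h$ by $q$. The density is at most $e^{\gamma/4}$, so $\tilde{\mathbb E}1_{\mathcal G^c}\le e^{-3\gamma/4}$.

Put $W=-\gamma(1-\alpha/\alpha_*)\langle\mathbf m,\mathbf h\rangle$. Lemmas 1 and 3 give

$$\bar P_\alpha=P_{\rm ref}\,e^{\gamma/4}q^{L/2}e^{O(\gamma/L)+o(1)}\,\tilde{\mathbb E}\big[1_{\mathcal G}e^{W+O(\gamma R_q)}\big]+O(e^{-0.27\gamma}).\tag{11}$$

Let $J=(\alpha-\alpha_*)^2\gamma^2/(32L)$. For $0\le t\le2$, Gaussian integration gives

$$\log\tilde{\mathbb E}e^{tW}=-\frac L2\log\Big(1-\frac{t^2\gamma^2(1-\alpha/\alpha_*)^2q}{4L^2}\Big)=t^2J\,(1+O(\gamma/L)).\tag{12}$$

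Next, there are constants $c_1,C>0$ such that

$$\tilde{\mathbb E}\big[1_{\mathcal G}e^{c_1LR_q}\big]\le C^Q.\tag{13}$$

Indeed, under the new measure, the first three terms of $R_q$ are squares of centered averages of $L$ i.i.d. uniformly sub-exponential variables. They are at most one on $\mathcal G$, so Bernstein's inequality bounds their exponential moments on that event. Given $\Phi_j,\Phi_k$, each of the two sums in $V$ is a $\chi^2_{Q-1}$ variable times a factor that is at most $2/L$ on $\mathcal G$. Hölder's inequality over these five terms proves (13).

Let $C_0$ bound the constant in $O(\gamma R_q)$. Put $r=c_1L/(C_0\gamma)$, which is at least $2$ for small $c$, and $r'=r/(r-1)=1+O(\gamma/L)$. Hölder's inequality and (13) yield

$$\tilde{\mathbb E}\big[1_{\mathcal G}e^{W+C_0\gamma R_q}\big]\le\big(\tilde{\mathbb E}e^{r'W}\big)^{1/r'}C^{Q/r},$$

$$\tilde{\mathbb E}\big[1_{\mathcal G}e^{W/r'}\big]\le\big(\tilde{\mathbb E}\big[1_{\mathcal G}e^{W-C_0\gamma R_q}\big]\big)^{1/r'}C^{Q/r}.$$

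By Cauchy–Schwarz, $\tilde{\mathbb E}[1_{\mathcal G^c}e^{W/r'}]\le e^{O(J)-3\gamma/8}$, which tends to zero because $J=O(c\gamma)$. The left side of the second inequality is therefore $(1-o(1))\tilde{\mathbb E}e^{W/r'}$. By (12), the expectation in (11) equals

$$\exp\big(J(1+O(\gamma/L))+O(Q\gamma/L)+o(1)\big).$$

The main term of (11) is at least $e^{-\gamma/4-o(\gamma)}$, so the additive error is negligible.

The same calculation with Lemma 2 and $W=0$ gives the lower bound in (9). The upper bound follows from $\bar P_*\le\bar P_{\alpha_*}$, and division gives (10). The two consequences follow from $2-\alpha_*=\gamma/(2L+\gamma)$, once $c$ is so small that the factor $1+O(\gamma/L)$ in (10) exceeds $1/2$. ∎

We now consider a matrix that is drawn once and kept. Define

$$b=\frac\gamma{4\sqrt{L\log N}},\qquad v=2+(\alpha-2)^2,\qquad u=\tfrac12\max\{v,\ (1+|\alpha-2|)^2\},$$

$$\psi(x)=\begin{cases}x^2/2,&0\le x\le\sqrt2,\\ \sqrt2x-1,&x>\sqrt2,\end{cases}\qquad F_\alpha(b)=\psi(b\sqrt u)+\psi(b\sqrt{v-u}).$$

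**Theorem 4:** Assume (A1), (A2), and (6). Let $\Phi$ be Gaussian and $\alpha$ fixed. Then

$$\log\frac{P_\alpha(\Phi)}{P_{\rm ref}}=(1+o_P(1))F_\alpha(b)\log N+o_P(1).\tag{14}$$

For $\alpha\ne2$, we have $F_\alpha(b)>F_2(b)=2\psi(b)$ and

$$\log\frac{P_\alpha(\Phi)}{P_*(\Phi)}=(1+o_P(1))\big(F_\alpha(b)-F_2(b)\big)\log N+o_P(1).\tag{15}$$

For every fixed $\alpha$, the ratio $P_\alpha(\Phi)/\bar P_\alpha$ tends in probability to one if $\limsup b^2u<2$, and to zero if $\liminf b^2u>2$.

*Proof of Theorem 4:* Put $\ell=\log N$ and, for $\mathbf d\in\mathbb R^3$,

$$\boldsymbol\xi_{jk}=\sqrt{\frac L\ell}\Big(\frac{\Delta_{jj}}{\sqrt2},\frac{\Delta_{kk}}{\sqrt2},\Delta_{jk}\Big),\qquad\mathcal Z(\mathbf d)=\frac1{N(N-1)}\sum_{j\ne k}N^{\langle\mathbf d,\boldsymbol\xi_{jk}\rangle},$$

$$K=\{\mathbf x\in\mathbb R^3:x_1^2\le2,\ x_2^2\le2,\ \|\mathbf x\|^2\le4\},\qquad F(\mathbf d)=\max_{\mathbf x\in K}\big(\langle\mathbf d,\mathbf x\rangle-\tfrac12\|\mathbf x\|^2\big).$$

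The next lemma is proved in Appendix D.

**Lemma 4:** Let $\Phi$ be Gaussian, $N\to\infty$, and $\ell=o(L)$. For any deterministic sequence $\mathbf d$,

$$\log\mathcal Z(\mathbf d)=(1+o_P(1))F(\mathbf d)\ell+o_P(1).$$

If $\mathbf d\in(1-\rho)K$ for a fixed $\rho\in(0,1)$, then

$$\log\mathcal Z(\mathbf d)=\tfrac12\|\mathbf d\|^2\ell+O(\|\mathbf d\|^3\ell^{3/2}/\sqrt L)+o_P(1).\tag{16}$$

By (8), $Z_\alpha=(\mathcal Z(\mathbf d_+)+\mathcal Z(\mathbf d_-))/2$, where

$$\mathbf d_\pm=b\big((\alpha-3)/\sqrt2,\ (1-\alpha)/\sqrt2,\ \pm1\big).$$

Here $\|\mathbf d_\pm\|^2=b^2v$. The larger modulus of the first two coordinates is $d_0=b(1+|\alpha-2|)/\sqrt2$. We compute $F(\mathbf d_\pm)$ in two cases.

If $d_0^2\le b^2v/2$, the maximizer over the ball of radius $2$ lies in $K$. Hence $F(\mathbf d_\pm)=2\psi(b\sqrt{v/2})$.

Otherwise, put $d'=(b^2v-d_0^2)^{1/2}<d_0$. Grouping the other two coordinates bounds $F(\mathbf d_\pm)$ by the maximum of $d_0x+d'x'-(x^2+x'^2)/2$ subject to $x\le\sqrt2$ and $x^2+x'^2\le4$. The point $(\min(d_0,\sqrt2),\min(d',\sqrt2))$ satisfies the optimality conditions of this concave problem and corresponds to a point of $K$. Hence $F(\mathbf d_\pm)=\psi(d_0)+\psi(d')$.

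In both cases $F(\mathbf d_\pm)=F_\alpha(b)$, so Theorem 2 and Lemma 4 give (14).

For $\alpha\ne2$, we have $u>1$ and $v-u\ge1$. Since $t\psi(x)\le\psi(tx)\le t^2\psi(x)$ for $t\ge1$,

$$F_\alpha(b)-F_2(b)\ge(\sqrt u-1)\psi(b)\ge\frac{\sqrt u-1}vF_\alpha(b).$$

Thus (14) for $\alpha$ and for $2$ can be subtracted while retaining a relative error $o_P(1)$. Since $P_2/P_*\to1$ in probability, this proves (15).

Finally, Theorem 3 gives

$$\log(\bar P_\alpha/P_{\rm ref})=\tfrac12vb^2\ell+O(b^2\ell\gamma/L)+o(1).\tag{17}$$

If $\limsup b^2u<2$, then (16) applies to $\mathbf d_\pm$. The $O(\cdot)$ terms in (16) and (17) vanish by (6), and the main terms agree. If $\liminf b^2u>2$, then $F_\alpha(b)$ is eventually at most a fixed fraction, less than one, of $vb^2/2$. The ratio then tends to zero by (14) and (17). ∎

### D. DISCUSSIONS ON ANALYSIS

Two orthogonal columns with squared norms $A$ and $B$ explain the power two. Take $Q=1$. For $\alpha=1$, the effective distance $D_1$ is the squared norm of the true column, so errors are dominated by $\min(A,B)$. For $\alpha=2$, it is the harmonic mean $2AB/(A+B)$, whichever column is true. The optimal value $D_*$ is the arithmetic mean. The two means agree to first order in $A-B$, whereas the minimum does not. At high SNR, this difference is multiplied by $\gamma$ in the exponent.

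Formula (5) also shows that $Z_\alpha$ is nondecreasing in $|\alpha-2|$ for every matrix. For unit-norm columns, including Bernoulli matrices, all powers coincide. Theorem 2 then says that ordinary OMP is asymptotically optimal under (3).

The change of behavior at $b^2u=2$ is a freezing transition of the kind found in random energy models [12], [13]. It parallels the difference between typical and average random codes [14]. For $\alpha=2$, it occurs at $\gamma=\sqrt{32L\log N}$.

The coefficients in [1] are positive. This does not change $\bar P_\alpha$, because the Gaussian law is invariant under sign changes of columns. Our optimality claims, however, concern unknown signs. They also rely on a common amplitude floor $s_{min}$ for the columns as given.

## III. NUMERICAL ILLUSTRATION

This section evaluates the asymptotic formulas and reports no simulations. Take $N=2L$, with $Q$ and $b$ fixed. The ratio of the OMP and MAP error probabilities is then $N^{E+o(1)}$, in probability for a single matrix. Table 1 lists $E$, which is zero throughout for $\alpha=2$.

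**TABLE 1.** Loss exponent $E$ for Gaussian matrices.

| $b$ | Single, $\alpha=1$ | Average, $\alpha=1$ | Single, $\alpha=0$ | Average, $\alpha=0$ |
|---|---|---|---|---|
| 0.5 | 0.125 | 0.125 | 0.5 | 0.5 |
| 1 | 0.5 | 0.5 | 1.75 | 2 |
| 2 | 1.17 | 2 | 3.81 | 8 |
| 4 | 2.34 | 8 | 7.61 | 32 |

At higher SNR, the loss exceeds every power of $N$. For $\gamma=L^{2/3}$,

$$\log\frac{P_1(\Phi)}{P_*(\Phi)}=\Big(\frac{2-\sqrt2}4+o_P(1)\Big)L^{1/6}\sqrt{\log L},\qquad\log\frac{\bar P_1}{\bar P_*}\sim\frac{L^{1/3}}{32},$$

while both ratios tend to one for $\alpha=2$.

## IV. CONCLUSION

Under (A1), (A2), and the incoherence condition (3), dividing correlations by the squared column norm makes OMP asymptotically as reliable as the MAP decoder. For Gaussian matrices satisfying (6), the customary rules share this property exactly when $\gamma=o(\sqrt L)$. A corrected power attains the optimal ensemble error exponent for fixed $Q$ and small $\gamma/L$. The analysis does not cover widely varying column norms, $\gamma$ of order $\log N$, or large $Q(\gamma+Q)/L$.

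## APPENDIX

### A. PROOF OF LEMMA 1

Fix $\mathbf s$ such that $\mathcal G$ holds, and let $\mathbf z=\Phi^T\mathbf n$. Let $\mathcal R$ be the event that the squares of any three distinct coordinates of $\mathbf z$ sum to at most $0.6$. Each triple has covariance of norm at most $(1+3\eta)/\gamma$. The $\chi_3^2$ tail bound therefore gives, for small $\eta$,

$$\Pr(\mathcal R^c)\le CN^3e^{-0.29\gamma}.$$

Work on $\mathcal R$. Put $\mathbf g=\Phi^T\mathbf y=\mathbf s+\mathbf z+\Delta\mathbf s$. For $I\subset\Lambda$ and $i\notin I$, the signed score is

$$T_i(I)=\frac{\langle\Phi_i,\Pi_I\mathbf y\rangle}{\|\Phi_i\|^\alpha}=\frac{g_i-\mathbf G_{iI}\mathbf G_{II}^{-1}\mathbf g_I}{G_{ii}^{\alpha/2}}.$$

We have $\|\mathbf z\|_\infty<0.78$, $\|\Delta\mathbf s\|_\infty\le\eta/\zeta$, $\|\mathbf G_{iI}\|_1\le\eta$, and $\|\mathbf G_{II}^{-1}\|_{\infty\to\infty}\le(1-\eta)^{-1}$. Hence, for small $\eta$ and all such $I,i$,

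$$|T_i(I)-s_i-z_i|\le0.01.\tag{18}$$

Let $z_{(1)}\ge z_{(2)}\ge z_{(3)}$ be the three largest moduli in $\mathbf z$. By Cauchy–Schwarz,

$$z_{(1)}+z_{(3)}\le z_{(1)}+\tfrac12(z_{(2)}+z_{(3)})\le\sqrt{1.5\cdot0.6}<0.95.$$

Thus at most one pair of moduli sums to $0.95$ or more. We can therefore choose $(j,k)\in\Lambda\times\Lambda^c$ so that every other $(i,l)\in\Lambda\times\Lambda^c$ satisfies

$$|T_i(I)|>|T_l(I')|+0.03\qquad(I,I'\subset\Lambda,\ i\notin I).\tag{19}$$

Let $S=\Lambda\setminus\{j\}$. By (19), no false index is selected while an index of $S$ remains. Apart from ties of probability zero, failure thus means that $S$ is selected first and that $|T_k(S)|>|T_j(S)|$.

The second condition implies the first. Indeed, for $I\subsetneq S$ and $i\in S\setminus I$, it gives

$$|T_j(I)|\le|T_j(S)|+0.02<|T_k(S)|+0.02<|T_i(I)|.$$

Now let $(j,k,\epsilon)$ be any triple, with $S=\Lambda\setminus\{j\}$, and define

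$$\mathcal E_{jk\epsilon}=\{s_j(T_j(S)-\epsilon T_k(S))<0\}=\{s_j\langle\mathbf w,\mathbf y\rangle<0\}.$$

On $\mathcal R$, (18) gives $s_jT_j(S)>0$, so $\sum_\epsilon1_{\mathcal E_{jk\epsilon}}$ is the indicator of $|T_k(S)|>|T_j(S)|$. By the preceding argument, the failure indicator equals $\sum_{j,k,\epsilon}1_{\mathcal E_{jk\epsilon}}$ almost surely on $\mathcal R$. Their expectations differ by at most $2N^2\Pr(\mathcal R^c)\le e^{-0.27\gamma}$ for large $N$.

Finally, $\langle\mathbf w,\mathbf y\rangle=s_j\langle\mathbf w,\Phi_j\rangle+\langle\mathbf w,\mathbf n\rangle$, and $\langle\mathbf w,\Phi_j\rangle=1+O(\eta)>0$. Hence

$$\Pr(\mathcal E_{jk\epsilon})=\tfrac12\mathrm{erfc}\big(|s_j|\sqrt{\gamma D_\alpha}/2\big).$$

Averaging over $\mathbf s$ proves the lemma. ∎

### B. PROOF OF LEMMA 2

We localize the classical two-point testing bound so that different alternatives contribute on disjoint sets. Let $f_{\mathbf s}$ be the density of $\mathbf y$ given $\mathbf s$. For each triple, with $\mathbf e_i$ the standard basis vectors, put

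$$\mathbf s'=\mathbf s-s_j\mathbf e_j+\epsilon s_j\mathbf e_k,\qquad\bar{\mathbf s}=\frac{\mathbf s+\mathbf s'}2,\qquad\mathcal A=\{\mathbf y:\|\Phi^T\mathbf y-\bar{\mathbf s}\|_\infty<\tfrac14\}.$$

For fixed $\mathbf s$, the midpoints of distinct triples are at least $1/2$ apart in the maximum norm. Their sets $\mathcal A$ are therefore disjoint.

The map $(\mathbf s,j,k,\epsilon)\mapsto(\mathbf s',k,j,\epsilon)$ is an involution that preserves $\mathcal A$. By (A1), it also preserves the signal law times counting measure on the triples. At each $\mathbf y$, a decoder is wrong for at least one of the supports of $\mathbf s$ and $\mathbf s'$. Thus every decoder has error probability at least

$$\mathbb E_{\mathbf s}\sum_{j,k,\epsilon}\Pr(\text{error},\ \mathbf y\in\mathcal A\mid\mathbf s)\ge\frac12\mathbb E_{\mathbf s}\sum_{j,k,\epsilon}\int_{\mathcal A}\min(f_{\mathbf s},f_{\mathbf s'}).\tag{20}$$

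Retain only those $\mathbf s$ for which $\mathcal G$ holds. The Gaussian densities satisfy

$$\frac12\int\min(f_{\mathbf s},f_{\mathbf s'})=\tfrac12\mathrm{erfc}\big(|s_j|\sqrt{\gamma D_*}/2\big),$$

$$\min(f_{\mathbf s},f_{\mathbf s'})\le\sqrt{f_{\mathbf s}f_{\mathbf s'}}=e^{-\gamma s_j^2D_*/4}f_{\bar{\mathbf s}}.$$

On $\mathcal G$, we have $D_*\ge1-2\eta$ and $\|\Delta\bar{\mathbf s}\|_\infty\le2\eta/\zeta$. Under $f_{\bar{\mathbf s}}$, the vector $\Phi^T\mathbf y-\bar{\mathbf s}$ equals $\Delta\bar{\mathbf s}+\Phi^T\mathbf n$. A union bound over its coordinates gives

$$\int_{\mathcal A^c}\min(f_{\mathbf s},f_{\mathbf s'})\le2N\exp\Big(-\frac{\gamma(1-2\eta)}4-\frac{\gamma(1/4-2\eta/\zeta)^2}{2(1+\eta)}\Big)\le2Ne^{-0.28\gamma}$$

for small $\eta$, because $1/4+1/32>0.28$. Summing over at most $2N^2$ triples in (20) proves the lemma. ∎

### C. PROOF OF LEMMA 3

Write $A=G_{jj}$, $B=G_{kk}$, $\mu=\epsilon G_{jk}$, and $\omega=(A/B)^{\alpha/2}$. Without the projection, $D_\alpha$ would equal

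$$f(A,B,\mu)=\frac{2(A-\omega\mu)^2}{A-2\omega\mu+\omega^2B}.$$

The projection leaves $\omega$ unchanged and alters each of the three inner products by at most $V/(1-\eta)$. The denominator is near $2$ on $\mathcal G$, so $D_\alpha=f(A,B,\mu)+O(V)$.

The functions $f$ and $D_*=(A+B)/2-\mu$ agree on the plane $A=B$. In the transverse direction, $D_*$ is constant and

$$\frac d{dx}f(A+x,A-x,\mu)\Big|_{x=0}=2-\alpha\frac{A+\mu}A.$$

The second derivatives of $f$ are bounded near $(1,1,0)$, uniformly in $\alpha$. Taylor expansion of $f-D_*$ at $(\frac{1+q}2,\frac{1+q}2,\frac{1-q}2)$ therefore gives

$$D_\alpha=D_*+\Big(1-\frac\alpha{1+q}\Big)(A-B)+O(R_q).\tag{21}$$

Let $D$ be $D_\alpha$ or $D_*$. On $\mathcal G$, we have $D\in[1/2,2]$ and $|D-1|=O(\sqrt{R_q}+1-q)$. By (2),

$$\log\frac{p(\gamma D)}{p(\gamma)}=-\frac\gamma4(D-1)+O(|D-1|)+o(1).$$

Now use (21) and $\sqrt{R_q}\le\gamma R_q+1/\gamma$. ∎

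### D. PROOF OF LEMMA 4

The proof uses the truncated second-moment method familiar from random energy models [13]. For distinct $j,k,l$, let $\mathbf X$ collect the five distinct coordinates of $\boldsymbol\xi_{jk}$ and $\boldsymbol\xi_{jl}$. It is $(L\ell)^{-1/2}$ times a sum of $L$ i.i.d. centered vectors. These have identity covariance and a finite moment generating function near zero. Hence, for bounded $\mathbf t$,

$$\log\mathbb EN^{\langle\mathbf t,\mathbf X\rangle}=\ell\Big(\tfrac12\|\mathbf t\|^2+O\big(\|\mathbf t\|^3\sqrt{\ell/L}\big)\Big).\tag{22}$$

*Interior points.* Let $\mathbf x\in(1-\rho)K$ and $M=\mathbb E\mathcal Z(\mathbf x)$. For a small fixed $\tau>0$, define

$$U_{jk}=M^{-1}N^{\langle\mathbf x,\boldsymbol\xi_{jk}\rangle}\,1\{\|\boldsymbol\xi_{jk}-\mathbf x\|_\infty\le\tau\},$$

and let $\bar U$ be the average over $j\ne k$. The exponential Markov inequality, with (22) at $\mathbf x\pm\tau\mathbf e_i$, gives

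$$0\le1-\mathbb EU_{jk}\le6N^{-\tau^2/2+o(1)}.$$

The truncation gives $\mathbb EU_{jk}^2\le\sup U_{jk}\le N^{\|\mathbf x\|^2/2+O(\tau)+o(1)}$.

In $U_{jk}U_{jl}$, the factor involving the shared first coordinate appears twice. Bound one copy by $N^{x_1^2+O(\tau)}$ and apply (22) to the rest. This gives

$$\mathbb EU_{jk}U_{jl}\le N^{x_1^2/2+O(\tau)+o(1)}.$$

The same bound holds for $\mathbb EU_{kj}U_{lj}$ with $x_2$ in place of $x_1$. By conditioning on $\Phi_j$ and Cauchy–Schwarz, $\mathbb EU_{jk}U_{lj}$ is at most the larger of these two bounds. Disjoint pairs are independent. Therefore

$$\mathrm{Var}\,\bar U\le N^{O(\tau)+o(1)}\Big(N^{\|\mathbf x\|^2/2-2}+N^{\max(x_1^2,x_2^2)/2-1}\Big)\to0$$

when $\tau$ is small relative to $\rho$. Thus $\bar U\to1$ in probability.

The difference $\mathcal Z(\mathbf x)/M-\bar U$ is nonnegative and has mean tending to zero. Hence $\mathcal Z(\mathbf x)/M\to1$ in probability. With (22), this proves (16). It also proves the first assertion when $\mathbf d\to\mathbf 0$.

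*General points.* By passing to subsequences, we may now assume that $\|\mathbf d\|$ is bounded away from zero. Then $F(\mathbf d)$ is at least a positive constant times $1+\|\mathbf d\|$. The maximizer $\mathbf x^\circ$ defining $F(\mathbf d)$ is the projection of $\mathbf d$ onto $K$. Consequently,

$$H:=\langle\mathbf d-\mathbf x^\circ,\mathbf x^\circ\rangle=\max_{\mathbf x\in K}\langle\mathbf d-\mathbf x^\circ,\mathbf x\rangle\ge0,\qquad F(\mathbf d)=H+\tfrac12\|\mathbf x^\circ\|^2.$$

For a fixed unit vector $\mathbf t$ and fixed $x>0$, (22) gives $\Pr(\langle\mathbf t,\boldsymbol\xi_{jk}\rangle>x)\le N^{-x^2/2+o(1)}$. Apply this to the $N$ diagonal entries, and to all pairs with a finite net of directions. With probability tending to one, every $\boldsymbol\xi_{jk}$ then lies in $(1+\rho)K$. Together with Markov's inequality for $\mathcal Z(\mathbf x^\circ)$, this gives

$$\mathcal Z(\mathbf d)\le N^{(1+\rho)H}\mathcal Z(\mathbf x^\circ)\le N^{(1+\rho)F(\mathbf d)+\rho}$$

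with probability tending to one.

For the lower bound, take $\mathbf x=(1-\rho)\mathbf x^\circ$ in the first part. Concavity gives $\langle\mathbf d,\mathbf x\rangle-\|\mathbf x\|^2/2\ge(1-\rho)F(\mathbf d)$. Therefore

$$\mathcal Z(\mathbf d)\ge M\bar U\,N^{\langle\mathbf d-\mathbf x,\mathbf x\rangle-\tau\|\mathbf d-\mathbf x\|_1}\ge N^{(1-\rho)F(\mathbf d)-O(\tau\|\mathbf d\|)-o_P(1)}.$$

Letting $\tau$ and then $\rho$ decrease to zero completes the proof. ∎
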